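# Flat or Curved, but Not Both: Away-Step Frank–Wolfe Methods over Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Newton Frank–Wolfe method of Takahashi and Takeda can use away-step Frank–Wolfe (AFW) inner iterations on any compact convex set, but their logarithmic complexity has been proved only for polytopes. We determine what happens on other sets. A linear rate that is uniform over the subproblems exists if and only if the set is a polytope. On an individual instance in $\mathbb R^n$, the rate is decided by the minimal face $F$ and the normal cone $N$ at the solution. On semialgebraic sets with amenable faces, including all compact spectrahedra, and for almost every smooth strongly convex objective, AFW converges linearly if and only if $\dim F=0$ or $\dim F+\dim N=n$. Otherwise its $O(1/t)$ rate is attained infinitely often up to logarithmic factors. The oracle complexity of the Newton method splits in the same way. On the unit-trace spectrahedron, the dichotomy holds for Lebesgue-almost every quadratic objective: convergence is linear exactly when the solution has rank one or full rank.

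## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is a compact convex set with more than one point and $f\in C^2(\mathbb R^n)$ has a positive definite Hessian on $\mathcal X$. We call such an $f$ *admissible*. We write $x^\star$ for the minimizer and fix $0<\mu\le L$ with $\mu I\preceq\nabla^2f\preceq LI$ on $\mathcal X$. The set is accessed through a linear minimization oracle (LMO), which maps $c\in\mathbb R^n$ to an extreme point $v(c)$ minimizing $\langle c,\cdot\rangle$ over $\mathcal X$.

**Related Work.** The *Frank–Wolfe method* (FW) of Frank and Wolfe (1956) has rate $O(1/t)$. Canon and Cullum (1968) showed that this rate is essentially attained when the iterates zigzag toward a face of a polytope. Wolfe (1970) introduced the *away-step FW method* (AFW) as a remedy. Its linear convergence on polytopes was proved by Guélat and Marcotte (1986) under strict complementarity and by Lacoste-Julien and Jaggi (2015) in general.

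Curvature is a second source of fast rates. FW benefits from strong convexity of the set (Levitin and Polyak, 1966; Garber and Hazan, 2015). It converges linearly when the linearized objective grows quadratically away from $x^\star$ (Dunn, 1979), as happens at strictly complementary rank-one solutions on the spectrahedron (Garber, 2023).

Takahashi and Takeda (2026) use FW or AFW to minimize damped Newton models. Their outer iterates converge superlinearly on every compact convex set.

**Limitations of Existing Results.** The local LMO complexity in Takahashi and Takeda (2026) is $O(\log\epsilon^{-1})$ for AFW on polytopes. On other sets they prove that each AFW inner loop terminates, and their local bound for the FW variant is $O(\epsilon^{-4})$ when the Hessian is Lipschitz.

Known lower bounds do not tell us whether away steps close this gap. Oracle lower bounds (Lan, 2013; Grimmer and Liu, 2026) let the dimension grow with the iteration count. The fixed-dimensional examples of Halbey et al. (2026a,b) concern FW without away steps. The closest result we know is that of Garber (2026, Appendix C), who exhibits points of a $3\times3$ spectrahedron at which neither type of step gives a decrease proportional to the primal gap. That example concerns a single step and leaves the rate of a whole run open. We therefore ask:

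> *On which compact convex sets, and at which solutions, does the away-step inner loop keep its logarithmic complexity?*

**Contributions.** Let $F(x)$ be the smallest face of $\mathcal X$ containing $x$, and let $N(x)$ be the normal cone at $x$. These sets span orthogonal directions. We define the numbers of *flat* and *curved* directions at $x$ by
$$\operatorname{fl}(x):=\dim F(x),\qquad \operatorname{cv}(x):=n-\dim F(x)-\dim N(x),$$
and call $x$ *mixed* if both are positive. A point on the side of a cylinder is mixed. Polytopes and balls have no mixed points.

- **Uniform rates.** Among all compact convex sets, only polytopes admit a linear AFW rate that is uniform over subproblems and warm starts (Theorem 3).
- **A local dichotomy.** On semialgebraic sets with amenable faces and for almost every objective, AFW converges linearly if and only if $x^\star$ is not mixed. At mixed solutions it has no rate $O(t^{-1-\delta})$ with $\delta>0$ (Theorems 4 and 5).
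- **Total LMO complexity.** In the first case the Newton method needs $O(\log\epsilon^{-1})$ LMO calls, as on polytopes. In the second it needs at least $\epsilon^{-1+o(1)}$ calls along a sequence $\epsilon\to0$ (Theorem 7).
- **Quadratics on the spectrahedron.** For almost every quadratic whose solution has rank $1<r<m$, AFW on $m\times m$ matrices is sublinear (Theorem 8). The proof shows that finitely many eigenvector computations cannot produce the solution.

Table 1 summarizes the local results.

| Solution | Example | AFW primal gap | LMO calls of the Newton method |
|---|---|---|---|
| in a polytope (known) | simplex | linear | $O(\log\epsilon^{-1})$ |
| $\operatorname{fl}(x^\star)=0$ | rank one | linear | $O(\log\epsilon^{-1})$ |
| $\operatorname{cv}(x^\star)=0$ | flat face of a polytope cut by a ball | linear | $O(\log\epsilon^{-1})$ |
| mixed | rank $1<r<m$ | $\ge t^{-1-o(1)}$ | $\ge\epsilon^{-1+o(1)}$ |

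*Table 1. The last three rows hold for almost every objective on semialgebraic sets with amenable faces. Lower bounds hold along subsequences.*

**Notation.** The norm $\|\cdot\|$ is Euclidean, $d_{\mathcal X}$ is the diameter of $\mathcal X$, and $\operatorname{ri}$, $\operatorname{aff}$, $\operatorname{conv}$ denote relative interior, affine hull and convex hull. The unit weight at a point $b$ is $\mathbf 1_b$. The LMO and all tie-breaking rules are fixed Borel maps. Constants in $O(\cdot)$ may depend on the instance and the initialization.

## 2 The Away-Step Frank–Wolfe Inner Loop

**Away-Step FW Method.** Algorithm 1 maintains probability weights $\lambda_t$ with finite support $\mathcal S_t$ consisting of extreme points. Its iterate is $u_t=\sum_b\lambda_t(b)\,b$. For quadratic $\phi$, it is the inner loop of Takahashi and Takeda (2026) with tolerance zero.

> **Algorithm 1: AFW for an admissible function $\phi$.** For $t=0,1,2,\dots$:
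>
> 1. Set $c_t=\nabla\phi(u_t)$, $v_t=v(c_t)$ and $G_t=\langle c_t,u_t-v_t\rangle$. Stop if $G_t=0$.
> 2. Choose $v_t^{\rm A}\in\arg\max_{b\in\mathcal S_t}\langle c_t,b\rangle$.
> 3. If $G_t\ge\langle c_t,v^{\rm A}_t-u_t\rangle$, take an *FW step*, with $d_t=u_t-v_t$ and $\gamma_{\max}=1$. Otherwise take an *away step*, with $d_t=v_t^{\rm A}-u_t$ and $\gamma_{\max}=\lambda_t(v^{\rm A}_t)/(1-\lambda_t(v^{\rm A}_t))$.
> 4. Let $\gamma_t$ minimize $\phi(u_t-\gamma d_t)$ over $[0,\gamma_{\max}]$.
> 5. Set $\lambda_{t+1}=(1-\gamma_t)\lambda_t+\gamma_t\mathbf 1_{v_t}$ after an FW step and $\lambda_{t+1}=(1+\gamma_t)\lambda_t-\gamma_t\mathbf 1_{v^{\rm A}_t}$ after an away step.

An away step with $\gamma_t=\gamma_{\max}$ is a *drop step*. We write $h_t:=\phi(u_t)-\min_{\mathcal X}\phi$, with $h_t=0$ after termination. Convexity gives $\langle c_t,d_t\rangle\ge G_t\ge h_t$. The following estimates are standard, and we prove them in Appendix B.1.

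**Proposition 1.** *Suppose that $\mu I\preceq\nabla^2\phi\preceq LI$ on $\mathcal X$. Every step satisfies*
$$h_t-h_{t+1}\ge\frac\mu2\gamma_t^2\|d_t\|^2,\tag{2}$$
*and every non-drop step satisfies*
$$h_t-h_{t+1}\ge\min\left\{\frac{\langle c_t,d_t\rangle}2,\frac{\langle c_t,d_t\rangle^2}{2L\|d_t\|^2}\right\}.\tag{3}$$
*At any time, the number of drop steps is less than $|\mathcal S_0|$ plus the number of FW steps. In particular, $h_t=O(1/t)$.*

**Damped Newton FW Method.** Algorithm 3 of Takahashi and Takeda (2026) applies AFW to the models
$$\Psi_\alpha(x;x_k)=f(x_k)+\langle\nabla f(x_k),x-x_k\rangle+\frac1{2\alpha}\langle\nabla^2f(x_k)(x-x_k),x-x_k\rangle$$
and carries the weights from one outer iteration to the next. We call it the *Newton method* and regard its numerical parameters as fixed in advance. It is deterministic, and it evaluates derivatives of $f$ only at a given initial point and at convex combinations of earlier LMO outputs.

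Put $e_k:=f(x_k)-f(x^\star)$. We call a run *successful* if it terminates at $x^\star$ or has the following two properties.

- For all large $k$, the point $x_{k+1}$ is obtained by running Algorithm 1 on $\Psi_1(\cdot;x_k)$ until
$$G_t\le\left(\frac{f(x_k)-\Psi_1(u_t;x_k)}{\|\nabla f(x_k)\|}\right)^{a},\tag{4}$$
where $a>2$ is fixed.
- We have $e_k\to0$ and $e_{k+1}=O(e_k^{1+\nu})$ for some $\nu>0$.

Takahashi and Takeda (2026, Section 3.2) prove that runs are successful under their Hölder assumptions and parameter choices.

**A Necessary Condition for Fast Convergence.** Let $\mathcal A$ be the set of *atoms* of a run, consisting of $\mathcal S_0$ and all LMO outputs. The next result carries the idea of Canon and Cullum (1968) over to away steps. Appendix B.2 contains its proof.

**Proposition 2.**

1. *If a sequence of weight updates of the two forms in Algorithm 1 satisfies $u_t\to x^\star$ and $\sum_t\gamma_t<\infty$, then $x^\star\in\operatorname{conv}\mathcal A$.*
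2. *Apply Algorithm 1 to $f$. If $x^\star$ lies neither in $\operatorname{conv}\mathcal A$ nor in the closure of $\mathcal A$, then*
$$\sum_{t\ge1}\sqrt{h_t/t}=\infty.\tag{5}$$
*In particular, $h_t\ge1/(t\log^3t)$ for infinitely many $t$.*

Thus a fast run must either find extreme points arbitrarily close to $x^\star$ or find finitely many that represent $x^\star$ exactly. We will show that, at a mixed solution, it typically does neither.

## 3 Convergence Analysis

### 3.1 Global Convergence

We first consider rates that are uniform over subproblems with a fixed Hessian. After a linear change of variables, this Hessian is the identity. The following theorem is proved in Appendix C.

**Theorem 3 (Uniform rates characterize polytopes).** *For a compact convex set $\mathcal X$, the following are equivalent.*

1. *$\mathcal X$ is a polytope.*
2. *There is an integer $T$ such that $h_T\le h_0/2$ whenever Algorithm 1 is applied to $\phi=\frac12\|\cdot-z\|^2$ with $z\in\mathcal X$ and $|\mathcal S_0|\le n+1$.*

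Any linear rate beyond polytopes must therefore depend on the instance.

### 3.2 Local Convergence

**Amenable Faces.** A face $F$ is *amenable* if, for some $C>0$,
$$\operatorname{dist}(x,F)\le C\operatorname{dist}(x,\operatorname{aff}F)\qquad\text{for all }x\in\mathcal X.\tag{6}$$
Extreme points and $\mathcal X$ itself are trivially amenable. So are all faces of a compact spectrahedron, that is, a set defined by a linear matrix inequality (Lourenço et al., 2022). The next theorem is proved in Appendix D.2.

**Theorem 4 (Local linear convergence).** *Let $\mathcal X$ be semialgebraic and let $f_0$ be admissible. For Lebesgue-almost every $c\in\mathbb R^n$, the objective $f=f_0+\langle c,\cdot\rangle$ has the following property. If $x^\star$ is not mixed and $F(x^\star)$ is amenable, then from every initialization Algorithm 1 satisfies $h_t=O(\rho^t)$ for some $\rho<1$.*

**Almost Every Objective.** For the converse we need more perturbations than linear ones, because symmetric objectives can confine a run to a polytope (see Section 4.1).

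Enumerate the open balls with rational center and radius as $B_1,B_2,\dots$. Let $\chi_j$ be smooth, equal to $1$ on $B_j$, and zero outside the concentric ball $2B_j$. Let the vectors $\xi_j$ be independent and uniform on balls about the origin, with radii so small that
$$\zeta(x):=\sum_j\chi_j(x)\langle\xi_j,x\rangle$$
converges uniformly with all its derivatives. The radii may be as small as we like.

A property holds for *almost every objective* if, for each $f_0\in C^2(\mathbb R^n)$, with probability one $f_0+\zeta$ either has the property or is not admissible. This is prevalence in the sense of Hunt et al. (1992). Some $B_j$ contains $\mathcal X$, so the conclusion of Theorem 4 also holds for almost every objective. We prove the converse in Appendix D.3.

**Theorem 5 (Sublinear convergence at mixed solutions).** *Let $\mathcal X$ be semialgebraic and fix the initial weights. For almost every objective, if $x^\star$ is mixed, then Algorithm 1 satisfies (5).*

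**Corollary 6 (Dichotomy).** *Let $\mathcal X$ be semialgebraic with amenable faces, and fix the initial weights. For almost every objective, Algorithm 1 converges linearly if and only if $\operatorname{fl}(x^\star)\operatorname{cv}(x^\star)=0$.*

Amenability cannot be omitted. Let $\mathcal X$ be the sum of a segment and a disc in the plane, so that $\operatorname{cv}=0$ inside the straight edges. An LMO with lexicographic tie-breaking never returns one of the two endpoints of each edge. Unless that endpoint lies in $\mathcal S_0$, Proposition 2 gives (5) for every objective minimized inside the edge.

The dichotomy carries over to the Newton method. Let $\mathcal N(\epsilon)$ be its number of LMO calls up to the first outer iterate with $e_k\le\epsilon$. The following theorem is proved in Appendix D.4.

**Theorem 7 (Total LMO complexity).** *Let $\mathcal X$ be semialgebraic, and fix the initial point and parameters of the Newton method. For almost every objective, a successful run has the following properties.*

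1. *If $x^\star$ is not mixed and $F(x^\star)$ is amenable, then $\mathcal N(\epsilon)=O(\log\epsilon^{-1})$.*
2. *If $x^\star$ is mixed, then $\mathcal N(\epsilon)\ge\epsilon^{-1}/(\log\log\epsilon^{-1})^3$ along a sequence $\epsilon\to0$.*

## 4 Applications

### 4.1 Matrix Sensing with Squared Loss

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices and let $\mathcal M=\{Y\in\mathbb S^m:Y\succeq0,\ \operatorname{tr}Y=1\}$. At a matrix of rank $r$,
$$\operatorname{fl}=\frac{r(r+1)}2-1,\qquad\operatorname{cv}=r(m-r).$$
The mixed points are therefore those with $1<r<m$.

Theorem 5 says nothing about quadratic objectives, which include the Newton subproblems themselves. We treat them by an algebraic argument. Assume that the entries of $v(C)$ lie in the field generated by the entries of $C$ and its smallest eigenvalue. This is automatic when that eigenvalue is simple, and it holds in general if an eigenvector is selected by Gaussian elimination. The next theorem is proved in Appendix E.1.

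**Theorem 8 (Quadratics on the spectrahedron).** *Fix the initial weights. For Lebesgue-almost every strongly convex quadratic $q$ on $\mathbb S^m$, with minimizer $Y^\star$ over $\mathcal M$, the following hold.*

1. *If $\operatorname{rank}Y^\star\in\{1,m\}$, then Algorithm 1 converges linearly.*
2. *If $1<\operatorname{rank}Y^\star<m$, then Algorithm 1 satisfies (5).*

Since $G_t\ge h_t$, in the second case an inner loop with FW-gap tolerance $\eta$ needs $\Omega(\eta^{-1}/\log^3\eta^{-1})$ iterations along a sequence $\eta\to0$.

The theorem applies almost surely to the sensing objective $\frac12\sum_i(\langle A_i,Y\rangle-y_i)^2$ when there are at least $\dim\mathbb S^m$ measurements and the data have a joint density. Indeed, the map from the data to the linear and quadratic coefficients is then a submersion almost everywhere.

Exceptional quadratics do exist. Take $q=\frac12\|\cdot-Z\|^2$ with $Z$ diagonal and start at $e_1e_1^\top$. If the LMO returns diagonal matrices for diagonal inputs, the run stays in a simplex and converges linearly at every rank.

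### 4.2 Norm Constraints

Theorems 4 and 7 give logarithmic complexity on a broad class of sets that are in general neither polytopes nor strongly convex. Appendix E.2 verifies their hypotheses.

**Corollary 9.** *Let $\mathcal X=\mathcal P\cap\mathcal B$, where $\mathcal P$ is a polytope and $\mathcal B$ is a strictly convex semialgebraic body. For almost every objective, Algorithm 1 converges linearly and a successful run of the Newton method has $\mathcal N(\epsilon)=O(\log\epsilon^{-1})$.*

Examples are $\ell_p$-balls with rational $p>1$, elastic-net balls, and their intersections with boxes or $\ell_1$-balls.

Two other common constraints fall under Theorem 5. A boundary point of rank $r$ of a nuclear-norm ball has $\operatorname{fl}=r(r+1)/2-1$ and $\operatorname{cv}\ge r(r-1)/2$, so it is mixed when $r\ge2$. A boundary point of a group-lasso ball whose nonzero groups have sizes $n_1,\dots,n_s$ has $\operatorname{fl}=s-1$ and $\operatorname{cv}=\sum_i(n_i-1)$. It is mixed when $s\ge2$ and some $n_i\ge2$.

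## 5 Conclusion and Future Work

**Conclusion.** A uniform logarithmic bound for the away-step inner loop holds only on polytopes. On typical individual instances, logarithmic complexity extends to solutions with no flat directions and to solutions on amenable faces with no curved directions. When both kinds of direction are present, away steps do not improve the exponent of the $O(1/t)$ rate.

**Future Work.** Our lower bounds hold along subsequences and lose logarithmic factors. We have proved the lower bound for almost every quadratic only on $\mathcal M$, and we have not classified non-amenable faces with $\operatorname{cv}=0$. Pairwise steps also need a different argument, since they can move a large weight between two nearby atoms.

## Appendix A. Additional Related Work

**Sources of the Techniques.** The two cases of Theorem 4 adapt the arguments of Dunn (1979) and Guélat and Marcotte (1986). Generic strict complementarity and smoothness in semialgebraic optimization are due to Bolte et al. (2011) and Drusvyatskiy et al. (2016), and Lemma 10 derives the form we need. Bajaj (1988) used field theory to rule out exact algorithms for geometric optimization. Nie et al. (2010) studied the algebraic degree of semidefinite programs.

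**Other LMO-Based Methods.** Our lower bounds concern FW and away steps and are not oracle lower bounds. Cutting-plane methods attain logarithmic LMO complexity with dimension-dependent constants (see arXiv:2612.41315). Garber (2026) obtains linear convergence on the spectrahedron with an FW-type method designed for that set.

## Appendix B. Proofs of Section 2

### B.1 Proof of Proposition 1

Optimality of $\gamma_t$ gives $\langle\nabla\phi(u_{t+1}),u_t-u_{t+1}\rangle\ge0$, so (2) follows from strong convexity.

Put $\bar\gamma=\langle c_t,d_t\rangle/(L\|d_t\|^2)$. For an FW step, the descent lemma with stepsize $\min\{1,\bar\gamma\}$ gives (3). For a non-drop away step, $\langle\nabla\phi(u_{t+1}),d_t\rangle=0$, which implies $\bar\gamma\le\gamma_t$. Thus $\bar\gamma$ is feasible, and the descent lemma again gives (3).

A drop step removes a point from $\mathcal S_t$, and only an FW step can add one. This proves the counting claim. Hence at least $(t-|\mathcal S_0|)/2$ of the first $t$ steps are non-drop steps. Each reduces the current gap $h$ by at least $\min\{h/2,h^2/(2Ld_{\mathcal X}^2)\}$, and no step increases it. Therefore $h_t=O(1/t)$. ∎

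### B.2 Proof of Proposition 2

(1) Both updates satisfy $\|\lambda_{t+1}-\lambda_t\|_1\le2\gamma_t$. Hence $\lambda_t$ converges in $\ell_1(\mathcal A)$ to probability weights $\lambda_\infty$ with barycenter $x^\star$. Let $\mathcal C=\operatorname{conv}\{b:\lambda_\infty(b)>0\}$. If $x^\star\notin\mathcal C$, proper separation gives $w$ such that $\langle w,b-x^\star\rangle$ is nonnegative and not identically zero on $\mathcal C$. Its $\lambda_\infty$-average is then positive, a contradiction.

(2) The run is infinite because $x^\star\notin\operatorname{conv}\mathcal A$. Since $u_t\to x^\star$ and $\operatorname{dist}(x^\star,\mathcal A)>0$, there is $\delta>0$ with $\|d_t\|\ge\delta$ for large $t$. By (2) and the Cauchy–Schwarz inequality, for large $j$,
$$\sum_{2^j\le t<2^{j+1}}\gamma_t\le\left(\frac{2^{j+1}h_{2^j}}{\mu\delta^2}\right)^{1/2}.$$
Part (1) shows that $\sum_t\gamma_t=\infty$, so $\sum_j(2^jh_{2^j})^{1/2}=\infty$. As $h_t$ is nonincreasing, Cauchy condensation gives (5). The last claim follows from $\sum_{t\ge2}1/(t\log^{3/2}t)<\infty$. ∎

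## Appendix C. Proofs of Section 3.1

*Proof of Theorem 3.* On a polytope with pyramidal width $\delta_{\mathcal X}>0$, every non-drop step for $\phi=\frac12\|\cdot-z\|^2$ multiplies the gap by at most $1-\delta_{\mathcal X}^2/(4d_{\mathcal X}^2)$ (Lacoste-Julien and Jaggi, 2015). Together with Proposition 1, this proves (1) ⇒ (2).

Suppose that $\mathcal X$ is not a polytope. Working in its affine hull, we may assume that it has nonempty interior. Fix $T$ and put $\theta=11^{-T}/2$.

*Step 1: a simplex with nearly parallel normals.* Partition the unit sphere into finitely many sets $\Sigma_i$ of diameter at most $\theta$. Let $\mathcal E_i$ be the set of extreme points minimizing $\langle w,\cdot\rangle$ over $\mathcal X$ for some $w\in\Sigma_i$. Each boundary point lies in a proper exposed face, so $\partial\mathcal X\subset\bigcup_i\operatorname{conv}\mathcal E_i$.

If every $\mathcal E_i$ lay in a hyperplane, each open cell of this hyperplane arrangement would be contained in $\mathcal X$ or disjoint from it. Then $\mathcal X$ would be a finite union of closed bounded cells, and hence a polytope. Thus there are affinely independent extreme points $b_0,\dots,b_n$ and unit vectors $w_i$ such that $b_i$ minimizes $\langle w_i,\cdot\rangle$ and $\|w_i-w_0\|\le\theta$.

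*Step 2: the instance.* Let $2\beta>0$ be the minimal width of this simplex. Choose positive weights on its vertices with $\|u_0-b_0\|\le\theta\beta/2$. Put $z=u_0-\delta w_0$, where $0<\delta\le\theta\beta/4$ is so small that $z\in\mathcal X$ and every initial weight exceeds $2T\delta/\beta$.

Here $c_t=u_t-z$, and monotonicity gives $\|c_t\|\le\delta$. Consequently $\|u_t-b_0\|\le\theta\beta$ and $\|u_{t+1}-u_t\|\le2\delta$.

*Step 3: the run.* Let $\hat c_t=c_t/\|c_t\|$ and $\theta_t=11^t\theta$. We show by induction on $t\le T$ that $c_t\ne0$, that $\|\hat c_t-w_0\|\le\theta_t$, and that no weight has changed by more than $2t\delta/\beta$. These claims hold at $t=0$.

Assume them up to some $t<T$. All $b_i$ are then active, so
$$2\langle\hat c_t,d_t\rangle\ge\langle\hat c_t,v_t^{\rm A}-v_t\rangle\ge2\beta.$$
Thus $\|d_t\|\ge\beta$ and $\gamma_t\le2\delta/\beta$, which proves the claim about weights.

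Next, $d_t=\pm(b-u_t)$ for an atom $b$. This atom minimizes $\langle w,\cdot\rangle$ for some $w$ with $\|w-w_0\|\le\theta_t$, namely one of the $w_i$ or some $\hat c_s$ with $s\le t$. Therefore
$$0\le\langle w_0,b-b_0\rangle\le\langle w_0-w,b-b_0\rangle\le\theta_t\|b-b_0\|.$$
Since $\|b-b_0\|\le2\|d_t\|$, we obtain
$$\langle\hat c_t,d_t\rangle\le2\theta_t\|b-b_0\|+\theta\beta\le5\theta_t\|d_t\|.$$
The line search now gives $\|c_{t+1}-c_t\|\le5\theta_t\|c_t\|$. Hence $c_{t+1}\neq0$ and $\|\hat c_{t+1}-\hat c_t\|\le10\theta_t$, completing the induction.

Finally, $\sum_{t<T}5\theta_t\le1/4$. Thus $\|c_T\|\ge\frac34\|c_0\|$ and $h_T\ge\frac9{16}h_0>h_0/2$. ∎

## Appendix D. Proofs of Section 3.2

### D.1 Regular Objectives

Let $P$ be the Euclidean projection onto the semialgebraic set $\mathcal X$, and let $Q(z)=z-P(z)$. Let $U$ be the open set of points near which $P$ is $C^1$ and both $DP$ and $DQ$ have constant rank. Semialgebraic maps are $C^1$ outside a set of dimension less than $n$, and semialgebraic sets have boundaries of dimension less than $n$ (Bochnak et al., 1998). Hence the complement of $U$ is null.

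Write $c^\star=\nabla f(x^\star)$ and $z^\star=x^\star-c^\star$, so that $P(z^\star)=x^\star$. We call $f$ *regular* if $z^\star\in U$.

**Lemma 10.** *For admissible $f_0$, the objective $f_0+\langle c,\cdot\rangle$ is regular for almost every $c$. If $f$ is regular, then $-c^\star\in\operatorname{ri}N(x^\star)$, and there are $\kappa>0$ and a neighborhood $W$ of $c^\star$ with the following properties.*

1. *If $\operatorname{fl}(x^\star)=0$, then $\langle c,x-v(c)\rangle\ge\kappa\|x-v(c)\|^2$ for all $c\in W$ and $x\in\mathcal X$.*
2. *If $\operatorname{fl}(x^\star)>0$, then $\|v(c)-x^\star\|\ge\kappa$ for all $c\in W$.*

*Proof.* If $f_0+\langle c,\cdot\rangle$ is not regular, then $c=-\nabla f_0(P(z))-Q(z)$ for some $z\notin U$. These vectors form a Lipschitz image of a null set, which is null.

Let $z\in U$, $x=P(z)$ and $y=Q(z)$. With $E(y)=\arg\max_{\mathcal X}\langle y,\cdot\rangle$, we have
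$$P^{-1}(x)=x+N(x),\qquad Q^{-1}(y)=y+E(y).$$
By the constant rank theorem, these convex sets are submanifolds near $z$. Their tangent cones at $z$ are subspaces, so $z$ lies in their relative interiors. It follows that
$$y\in\operatorname{ri}N(x),\qquad E(y)=F(x),\qquad\operatorname{fl}(x)=\dim\ker DQ(z).\tag{7}$$

(1) By (7), $Q$ is a local diffeomorphism at $z^\star$. Thus $E(y)$ is a single point that depends on $y$ in a $C^1$ way near $-c^\star$. The support function $\sigma$ of $\mathcal X$ therefore has a $\Lambda$-Lipschitz gradient on a ball of some radius $2\delta$ about $-c^\star$. Enlarge $\Lambda$ so that $\Lambda\ge d_{\mathcal X}/\delta$. For $\|c-c^\star\|<\delta$ and $w=(x-v(c))/\Lambda$,
$$\langle w-c,x\rangle\le\sigma(w-c)\le\langle w-c,v(c)\rangle+\frac\Lambda2\|w\|^2.$$
Rearranging gives the claim with $\kappa=1/(2\Lambda)$.

(2) By (7) and constancy of the rank, $P(z)$ is not extreme for any $z$ near $z^\star$. But $P(v(c)-c)=v(c)$ is extreme. Hence $(v(c),c)$ stays outside a neighborhood of $(x^\star,c^\star)$. ∎

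Choosing $j$ with $\mathcal X\subset B_j$ and conditioning on all $\xi_i$ with $i\ne j$ shows that almost every objective is regular.

### D.2 Proof of Theorem 4

We allow the function to change between steps so that the next lemma also covers the Newton method.

**Lemma 11.** *Let $f$ be regular, let $x^\star$ not be mixed, and let $F=F(x^\star)$ be amenable. Consider an infinite sequence of consecutive AFW steps in which step $t$ uses a function $\phi_t$ with $\mu I\preceq\nabla^2\phi_t\preceq LI$ on $\mathcal X$. Suppose that $u_t\to x^\star$ and $c_t=\nabla\phi_t(u_t)\to c^\star$. Then there is $\kappa'>0$ such that all but finitely many non-drop steps satisfy*
$$\phi_t(u_t)-\phi_t(u_{t+1})\ge\kappa'\Bigl(\phi_t(u_t)-\min_{\mathcal X}\phi_t\Bigr).$$

*Proof.* (i) *The case $\operatorname{fl}(x^\star)=0$.* For large $t$, Lemma 10 gives
$$\kappa\|u_t-v_t\|^2\le\langle c_t,d_t\rangle,\qquad\kappa\|v_t^{\rm A}-v_t\|^2\le2\langle c_t,d_t\rangle.$$
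Hence $\kappa\|d_t\|^2\le6\langle c_t,d_t\rangle$ for either type of step, and (3) proves the claim.

(ii) *The case $\operatorname{cv}(x^\star)=0$.* Let $\mathcal L$ be the subspace parallel to $F$. Then $N(x^\star)$ spans $\mathcal L^\perp$. Since $-c^\star\in\operatorname{ri}N(x^\star)$, this cone contains a ball in $\mathcal L^\perp$ about $-c^\star$. Together with (6), this gives $\delta>0$ such that
$$\langle c^\star,x-x^\star\rangle\ge2\delta\operatorname{dist}(x,F)\qquad(x\in\mathcal X).$$
Let $\bar x$ denote the projection of $x$ onto $F$. Since $\langle c^\star,\cdot\rangle$ is constant on $F$, for large $t$ we have
$$\langle c_t,x-\bar x\rangle\ge\delta\|x-\bar x\|\qquad(x\in\mathcal X).\tag{8}$$
In particular $v_t\in F$, so only finitely many atoms lie outside $F$. Each of them satisfies $\langle c^\star,b-x^\star\rangle\ge\beta$ for a common $\beta>0$.

Both $G_t$ and $\max_{b\in F}\langle c_t,b-u_t\rangle$ tend to zero. So for large $t$, whenever an atom outside $F$ is active, the method takes an away step from such an atom. Since also $\nabla\phi_t(u_{t+1})\to c^\star$, we have $\langle\nabla\phi_t(u_{t+1}),d_t\rangle\ge\beta/2$, and the step is a drop step. Hence $\mathcal S_t\subset F$ eventually.

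Let $c_t'$ be the projection of $c_t$ onto $\mathcal L$. As $x^\star\in\operatorname{ri}F$, there is $\varrho>0$ such that $F$ contains the ball of radius $\varrho$ about $u_t$ in $\operatorname{aff}F$ for large $t$. Thus $G_t\ge\varrho\|c_t'\|$. By (8), every $x\in\mathcal X$ satisfies
$$\langle c_t,u_t-x\rangle\le\langle c_t,u_t-\bar x\rangle\le\|c'_t\|\,\|u_t-x\|.$$
Strong convexity now gives
$$\phi_t(u_t)-\min_{\mathcal X}\phi_t\le\frac{\|c_t'\|^2}{2\mu}\le\frac{G_t^2}{2\mu\varrho^2}.$$
The claim follows from (3) and $\|d_t\|\le d_{\mathcal X}$. ∎

*Proof of Theorem 4.* By Lemma 10 we may assume that $f$ is regular. If the run is infinite, Proposition 1 gives $u_t\to x^\star$. Apply Lemma 11 with $\phi_t=f$ and use the bound on the number of drop steps. ∎

### D.3 Proof of Theorem 5

**Lemma 12.** *Fix the initialization of Algorithm 1 or of the Newton method. For almost every objective, $\operatorname{cv}(x^\star)>0$ implies $x^\star\notin\operatorname{conv}\mathcal A$.*

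*Proof.* Let $\mathcal A_\tau$ consist of the initial points and the first $\tau$ LMO outputs. Call a point *visited* if it is an iterate of Algorithm 1 or, for the Newton method, a point at which derivatives of $f$ are evaluated. The points visited before call $\tau$ are finite in number and lie in $\operatorname{conv}\mathcal A_{\tau-1}$.

Two admissible objectives that agree near these points produce the same run up to call $\tau$. This includes the exact line search, because the minimizer of a strictly convex function on a segment is characterized by the derivative at that minimizer.

Suppose that $\operatorname{cv}(x^\star)>0$ and $x^\star\in\operatorname{conv}\mathcal A$. Let $\tau\ge0$ be minimal with $x^\star\in\operatorname{conv}\mathcal A_\tau$. No point visited before call $\tau$ equals $x^\star$, where for $\tau=0$ there are no such points. Hence, for some $j$, the following event $\mathcal E_{\tau,j}$ occurs:

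- $f=f_0+\zeta$ is admissible and $\operatorname{cv}(x^\star)>0$;
- $x^\star\in B_j\cap\operatorname{conv}\mathcal A_\tau$;
- no point visited before call $\tau$ lies in the closure of $2B_j$.

It suffices to show that each of these countably many events is null.

Fix all $\xi_i$ with $i\ne j$, and let $\tilde f$ be the objective with the $j$th term removed. All values of $\xi_j$ for which $\mathcal E_{\tau,j}$ occurs produce the same finite set $\mathcal A_\tau$. Every point of $\operatorname{conv}\mathcal A_\tau$ lies in $\operatorname{ri}\operatorname{conv}\mathcal A'$ for some $\mathcal A'\subset\mathcal A_\tau$, and $F(\cdot)$ and $N(\cdot)$ are constant on each such set. So $(F(x^\star),N(x^\star))$ is one of finitely many pairs $(F,N)$ with $\dim F+\dim N<n$.

As $\chi_j=1$ near $x^\star$, optimality gives
$$\xi_j\in\{-\nabla\tilde f(x)-y:\ x\in F,\ y\in N\}.$$
This set is a Lipschitz image of a convex set of dimension less than $n$, so it is null. Fubini's theorem completes the proof. ∎

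*Proof of Theorem 5.* For almost every objective, $f$ is regular and the conclusion of Lemma 12 holds. If $x^\star$ is mixed, then $x^\star\notin\operatorname{conv}\mathcal A$. Moreover $c_t\to c^\star$, so Lemma 10(2) shows that $x^\star$ is not in the closure of $\mathcal A$. Proposition 2 gives (5). ∎

### D.4 Proof of Theorem 7

We may assume that $f$ is regular and that the conclusion of Lemma 12 holds. Finite termination makes the first claim trivial and is impossible at a mixed solution, so assume that the run is infinite.

Consider the outer iterations that use $\Psi_1$ and (4), and let $n_k$ be the number of inner steps in iteration $k$. Put $M_k=f(x_k)-\min_{\mathcal X}\Psi_1(\cdot;x_k)$. We claim that
$$\frac\mu Le_k\le M_k\le\frac L\mu e_k.\tag{9}$$
Indeed, if $\{\phi,\psi\}=\{f,\Psi_1(\cdot;x_k)\}$ in either order and $x\in\mathcal X$, then
$$\phi\Bigl(x_k+\frac\mu L(x-x_k)\Bigr)-f(x_k)\le\frac\mu L\Bigl(\langle\nabla f(x_k),x-x_k\rangle+\frac\mu2\|x-x_k\|^2\Bigr)\le\frac\mu L\bigl(\psi(x)-f(x_k)\bigr).$$

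Every inner iterate $u$ has $\Psi_1(u;x_k)\le f(x_k)$. Thus $\frac\mu2\|u-x_k\|^2$ is at most the FW gap of $f$ at $x_k$, which tends to zero. After concatenating the inner loops, we therefore have $u_t\to x^\star$ and $c_t\to c^\star$.

(1) We follow the count of Takahashi and Takeda (2026) for polytopes, with Lemma 11 in place of the pyramidal width. By that lemma, for large $k$ each non-drop step contracts the model gap $h_t$ by a fixed factor. Comparison with an FW step gives $h_t\ge\min\{G_t/2,G_t^2/(2Ld_{\mathcal X}^2)\}$, so $G_t=O(\sqrt{h_t})$.

Since $f(x_k)-\Psi_1(u_t;x_k)\ge M_k-G_t$, inequality (9) shows that (4) holds once $G_t\le\kappa''e_k^a$ for a suitable constant $\kappa''>0$. Hence iteration $k$ has $O(\log e_k^{-1})$ non-drop steps. The numbers $\log e_k^{-1}$ eventually grow at least geometrically, so their sum over the iterations with $e_k>\epsilon$ is $O(\log\epsilon^{-1})$. Since the weights are carried over, the total number of drop steps exceeds that of FW steps by at most a constant. Each of these outer iterations makes $n_k+O(1)$ LMO calls, which proves the claim.

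(2) By Lemmas 10(2) and 12, $x^\star$ lies neither in $\operatorname{conv}\mathcal A$ nor in the closure of $\mathcal A$. In particular $e_k>0$, and $\|d_t\|$ is eventually bounded below. By (2), (9) and the Cauchy–Schwarz inequality, the stepsizes in iteration $k$ sum to $O(\sqrt{n_ke_k})$. Proposition 2(1) then gives $\sum_k\sqrt{n_ke_k}=\infty$, so $n_ke_k\ge k^{-5/2}$ for infinitely many $k$.

For large such $k$, put $\epsilon=e_k/2$. Then $e_0,\dots,e_k>\epsilon$ and $k=O(\log\log\epsilon^{-1})$. Consequently
$$\mathcal N(\epsilon)\ge n_k\ge\frac1{2\epsilon k^{5/2}}\ge\frac{1}{\epsilon(\log\log\epsilon^{-1})^3}.\qquad∎$$

## Appendix E. Proofs of Section 4

### E.1 Proof of Theorem 8

Part (1) follows from Theorem 4 and Fubini's theorem, since the optimal face is a point or all of $\mathcal M$.

For part (2), fix $1<r<m$. By Bertrand's postulate there is a prime $p$ with $m<p<2m$. Put $\omega=(p+1)/2$, an integer with $3\le\omega\le m$.

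Let $V$ be the variety of symmetric matrices of rank exactly $r$ and trace one. The complex symmetric matrices of rank $r$ form one orbit under congruence, and those of nonzero trace form an open subset isomorphic to $V\times\mathbb C^\times$. Hence $V$ is smooth and irreducible over $\mathbb C$, and it is defined over $\mathbb Q$. We do not require its real points to be semidefinite.

**Lemma 13.** *There are a rational linear subspace $\mathcal L\subset\mathbb S^m$, rational linear forms $\ell_1,\ell_2$, a polynomial $\tau$ with $\tau(0)>0$, and a smooth curve $Y(s)$ parametrizing $V(\mathbb R)\cap\mathcal L$ near $Y(0)$, such that*
$$\ell_1(Y(s))=\frac s{\tau(s)},\qquad\ell_2(Y(s))=\frac{s^\omega}{\tau(s)}.$$

*Proof.* Put $k=\min\{r,\omega-1\}\ge2$. Consider the symmetric $k\times k$ matrix whose $(i,j)$ entry is $1$ if $i+j=k+1$, is $-s$ if $i+j=k+2$, and is zero otherwise. Direct multiplication shows that its inverse has entries $s^{k+1-i-j}$ for $i+j\le k+1$ and zero otherwise. Let $\Gamma(s)$ be its direct sum with $I_{r-k}$. Then
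$$(\Gamma(s)^{-1})_{11}=s^{k-1},\qquad(\Gamma(s)^{-1})_{1k}=1.$$

Consider the affine space of symmetric matrices
$$Z=\begin{pmatrix}\Gamma(s)&B\\B^\top&W\end{pmatrix}$$
in which $s$ and $W$ are free, the first column of $B$ is $se_1$, and its $j$th column is $W_{1,j-1}e_k$ for $2\le j\le m-r$. Such a matrix has rank $r$ exactly when $W=B^\top\Gamma(s)^{-1}B$. This equation gives $W_{11}=s^{k+1}$ and $W_{1j}=sW_{1,j-1}$, so $W_{1j}=s^{k+j}$, and it then determines all of $B$ and $W$. The matrices of rank $r$ thus form a polynomial curve $Z(s)$. Since $1\le\omega-k\le m-r$, both $s$ and $s^\omega$ occur as entries of $Z(s)$.

The matrix $Z(0)$ has a positive eigenvalue. We can therefore choose a rational invertible $R$ such that $\tau(s):=\operatorname{tr}(R^\top Z(s)R)$ is positive at $0$. Let $\mathcal L$ be the image under $Z\mapsto R^\top ZR$ of the linear span of our affine space. Every element of that span with $Z_{1k}\ne0$ is a multiple of an element of the affine space. Hence $Y(s)=R^\top Z(s)R/\tau(s)$ parametrizes $V(\mathbb R)\cap\mathcal L$ locally. Take $\ell_1,\ell_2$ to be the corresponding entries of $R^{-\top}YR^{-1}$. ∎

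Identify a quadratic without constant term with its vector of coefficients as a polynomial in the entries $Y_{ij}$, $i\le j$. Let $K_0$ be the countable field generated by the initial weights and the entries of the initial atoms. For almost every $q$, the coefficients are algebraically independent over $K_0$. Fix such a strongly convex $q$ with $\operatorname{rank}Y^\star=r$, and put $K=K_0(q)$.

**Lemma 14.** *The field $K(Y^\star)$ has a valuation that is integer-valued on $K\setminus\{0\}$ and takes the value $1/p$.*

*Proof.* We use three facts from Bochnak et al. (1998):

- Semialgebraic families of nonempty sets have semialgebraic selections.
- Germs at $0^+$ of semialgebraic functions of $\delta$ form a field $\Omega\supset\mathbb R(\delta)$, on which the leading Puiseux exponent is a valuation.
- If $\mathcal U$ is compact and semialgebraic and meets $\mathcal L$, then $\operatorname{dist}(Y,\mathcal U\cap\mathcal L)\le C\operatorname{dist}(Y,\mathcal L)^\vartheta$ on $\mathcal U$ for some $C,\vartheta>0$ (Łojasiewicz's inequality).

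*Step 1: generic critical points generate isomorphic fields.* Let $\mathcal Q$ be the space of quadratics, and let $\mathcal I$ be the variety of pairs $(q',Y)$ in which $Y\in V$ is a critical point of $q'|_V$. For fixed $Y$, criticality imposes $\dim V$ independent linear conditions on $q'$. Thus $\mathcal I$ is a vector bundle over $V$, and it is irreducible of dimension $\dim\mathcal Q$.

A point $(q',Y)$ of $\mathcal I$ over any extension of $K_0$ is therefore generic if the coefficients of $q'$ are algebraically independent over $K_0$. The fields generated by any two such points are isomorphic, by a map that fixes $K_0$ and matches coordinates.

The pair $(q,Y^\star)$ is one such point. Indeed, all matrices in $V(\mathbb R)$ near $Y^\star$ are semidefinite, so $Y^\star$ is a local minimizer of $q$ on $V(\mathbb R)$.

*Step 2: a generic point over $\Omega$.* Let $\mathcal U$ be a compact semialgebraic neighborhood of $Y(0)$ in $V(\mathbb R)$, so small that $\mathcal U\cap\mathcal L$ lies on a compact arc of the curve on which $\tau>0$. For a large integer $\beta$, define
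$$q_\delta=\delta^{-\beta}\operatorname{dist}(\cdot,\mathcal L)^2+\ell_2^2-\delta\ell_1+\delta^2q.$$
Choose a minimizer $Y_\delta$ of $q_\delta$ over $\mathcal U$, semialgebraically in $\delta>0$.

Comparison with $Y(0)$ gives $\operatorname{dist}(Y_\delta,\mathcal L)=O(\delta^{\beta/2})$. If $\beta\ge4/\vartheta$, Łojasiewicz's inequality yields $Y_\delta=Y(s_\delta)+O(\delta^2)$ for some $s_\delta$ on the arc. Put
$$\psi_\delta(s)=\frac{s^{p+1}}{\tau(s)^2}-\frac{\delta s}{\tau(s)},$$
which is the value of $\ell_2^2-\delta\ell_1$ at $Y(s)$. For a small constant $\kappa_1>0$ and all small $\delta$,
$$\psi_\delta(s_\delta)\le q_\delta(Y_\delta)+O(\delta^2)\le\psi_\delta(\kappa_1\delta^{1/p})+O(\delta^2)\le-\kappa_2\delta^{1+1/p}$$
with $\kappa_2>0$. Since $p+1$ is even, negativity forces $0<s_\delta=O(\delta^{1/p})$. Dropping the first term of $\psi_\delta$ gives $s_\delta\ge\kappa_2\tau(s_\delta)\delta^{1/p}$.

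Thus $\ell_1(Y_\delta)$ has leading exponent $1/p$. Also $Y_\delta\to Y(0)$, so $Y_\delta$ is a critical point of $q_\delta|_V$ for small $\delta$. The germ $(q_\delta,Y_\delta)$ is therefore a point of $\mathcal I$ over $\Omega$.

*Step 3: transfer.* The germ $\delta$ is transcendental over $\mathbb R$, so the coefficients of $q$ are algebraically independent over $K_0(\delta)$. Those of $q_\delta$ are obtained from them by an invertible affine map over $\mathbb Q(\delta)$, and so they are also algebraically independent. Step 1 gives an isomorphism $K(Y^\star)\to K_0(q_\delta,Y_\delta)$ that carries $K$ into $\mathbb R(\delta)$. Nonzero elements of $\mathbb R(\delta)$ have integer leading exponents. Pulling back the valuation of $\Omega$ proves the lemma. ∎

*Proof of Theorem 8(2).* On a quadratic, one AFW step adjoins a root of a characteristic polynomial of degree $m$. Everything else in the step uses only field operations and comparisons. Hence the entries of any finite set of atoms lie in the top field of a tower
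$$K=K^{(0)}\subset K^{(1)}\subset\dots\subset K^{(l)},\qquad[K^{(i+1)}:K^{(i)}]\le m.$$

Suppose that $Y^\star\in\operatorname{conv}\mathcal A$. Then $Y^\star\in\operatorname{ri}\operatorname{conv}\mathcal A'$ for a finite set $\mathcal A'$ of atoms, and $Y^\star$ is the unique minimizer of $q$ over $\operatorname{aff}\mathcal A'$. It is thus the unique solution of a linear system over the top field of such a tower. Hence $K(Y^\star)\subset K^{(l)}$.

Valuations extend to field extensions, and in a finite extension the index of the value groups is at most the degree (Engler and Prestel, 2005, Chapter 3). Extend the valuation of Lemma 14 to $K^{(l)}$. The index $e$ of the value group of $K$ in that of $K^{(l)}$ is a product of positive integers not exceeding $m$. On the other hand, $e\cdot(1/p)$ belongs to the value group of $K$, which lies in $\mathbb Z$. So the prime $p>m$ divides $e$, a contradiction.

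Therefore $Y^\star\notin\operatorname{conv}\mathcal A$. Every matrix in the closure of $\mathcal A$ has rank one, so Proposition 2 gives (5). ∎

### E.2 Proof of Corollary 9

Let $x\in\mathcal X$ not be extreme. Then $x$ lies inside a segment in $\mathcal B$, so by strict convexity $\mathcal B$ contains a ball of some radius $\varrho$ about $x$. Near $x$, the sets $\mathcal X$ and $\mathcal P$ coincide. Hence $\operatorname{cv}(x)=0$ and $F(x)=F'\cap\mathcal B$, where $F'$ is the minimal face of $\mathcal P$ at $x$ and $\operatorname{aff}F'=\operatorname{aff}F(x)$.

For $y\in\mathcal X$, let $y'$ be its projection onto $F'$ and put $\delta=\|y-y'\|$. Hoffman's error bound for linear inequalities gives $\delta\le C\operatorname{dist}(y,\operatorname{aff}F')$. If $\delta>0$, the point
$$\frac{\varrho y'+\delta x}{\varrho+\delta}=\frac\varrho{\varrho+\delta}\,y+\frac\delta{\varrho+\delta}\left(x+\varrho\,\frac{y'-y}\delta\right)$$
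lies in $F'\cap\mathcal B$ and is within $(1+d_{\mathcal X}/\varrho)\delta$ of $y$. Thus $F(x)$ is amenable. So $\mathcal X$ has no mixed points and all its faces are amenable, and Theorems 4 and 7 apply. ∎
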